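\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MG}{\mathcal{MGGD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{When Are Generalized Gaussian Scale Mixtures Closed Under Addition?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Information-theoretic image quality models such as Visual Information Fidelity (VIF) describe distortion and perception by adding independent noise to bandpass coefficients. Under the Generalized Gaussian Scale Mixture (GGSM) model of these coefficients, the resulting sums have been handled using bounds and approximations. Here, we prove that, in every dimension, the GGSMs having a given scatter matrix and shape \(\alpha\) are closed under independent sums if and only if \(\alpha\geq 1\), where \(\alpha=1\) is the Gaussian shape. In the scalar case, we find the distribution of the new multiplier explicitly. When \(\alpha\geq1\) and the scatter matrices differ, the sum need not be elliptical, but every linear functional of it is still a GGSM of shape \(\alpha\). In particular, the density proportional to \(e^{-|x|^p}\) is weakly stable for all \(p\geq 2\). This supplies a property that Eskenazis, Nayar, and Tkocz identified as missing, and it extends their sharp Khinchin inequality to all moments of order greater than \(-1\). We also show that the smallest admissible shape \(\alpha\geq1\) can be estimated consistently from independent samples.
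\end{abstract}

\section{Introduction}
\label{sec:intro}
The Gaussian Scale Mixture (GSM) \cite{ref:gsm} is the standard Natural Scene Statistics (NSS) model of bandpass image coefficients. Image and video quality models like Visual Information Fidelity (VIF) \cite{ref:vif} and ST-RRED \cite{ref:strred} depend on one of its properties in particular: a conditionally Gaussian signal remains conditionally Gaussian after Gaussian noise is added. This allows the reference, distorted, and perceived coefficients to be described within one family.

However, the GSM is often a poor description of distorted images, which led to the Generalized GSM (GGSM) \cite{ref:ggsm}. In this model, the Gaussian factor is replaced by a Multivariate Generalized Gaussian Distribution (MGGD) having a shape parameter \(\alpha\). Venkataramanan and Bovik \cite{ref:source} studied VIF under the GGSM, with the aim of handling content that has passed through several stages of distortion. They met two obstacles: describing the sum of an MGGD and noise, and fitting the model to data. For the first, they used entropy bounds and replaced the sum by a moment-matched MGGD, extending the scalar approximations of \cite{ref:zhao} \cite{ref:soury}. This leaves open whether a GGSM is still a GGSM after even one stage of distortion.

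The same question has arisen in probability theory. A distribution whose scale mixtures are closed under independent sums is called \emph{weakly stable}, and the problem of characterizing such distributions was studied in \cite{ref:mou}. Examples include symmetric stable laws and uniform laws on spheres \cite{ref:kingman}; see \cite{ref:levy} for others. Among generalized Gaussians, weak stability is immediate when \(\alpha=1\). In the scalar limit \(\alpha\to\infty\), it is Wintner's theorem that sums of independent symmetric unimodal variables are unimodal \cite{ref:unimodal}. Eskenazis, Nayar, and Tkocz \cite[Sec.~3]{ref:ent} observed that an analogue for \(1<\alpha<\infty\) would extend one of their sharp moment inequalities to its full range. Mixture relations between generalized Gaussians of \emph{different} shapes are well understood \cite{ref:west} \cite{ref:gomez} \cite{ref:dytso} \cite{ref:salazar}, but we know of no finite \(\alpha>1\) for which closure under sums has been established.

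Here, we prove that the GGSMs having a fixed shape and scatter matrix are closed under independent sums exactly when \(\alpha\geq1\). The main step is the scalar case (Theorem \ref{th:scalar}), which we reduce to the monotonicity of a singular integral over parallel chords of an \(\ell_p\) disc. We then pass to all dimensions and treat unequal scatter matrices (Theorem \ref{th:multi}), and show that the hypotheses are needed (Theorem \ref{th:sharp}). Finally, we apply these results to multi-stage distortions, moment inequalities, and model fitting.

\section{Visual Information Fidelity and the GGSM}
\label{sec:vif}
An \(M\)-dimensional random variable (RV) \(\mathbf{U}\sim\MG(0,\alpha,\mathbf{S})\), having shape \(\alpha>0\) and positive definite scatter matrix \(\mathbf{S}\), has the probability density function (pdf)
\begin{equation}
    f(\mathbf{u})\propto\exp\left(-\tfrac12\left(\mathbf{u}^T\mathbf{S}^{-1}\mathbf{u}\right)^\alpha\right).
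\end{equation}
Throughout, we write \(p=2\alpha\), and \(\norm{\cdot}\) is the Euclidean norm.

\begin{definition}
The GGSM class \(\G_\alpha(\mathbf{S})\) consists of the distributions of \(Z\mathbf{U}\), where \(\mathbf{U}\sim\MG(0,\alpha,\mathbf{S})\) and the multiplier \(Z\geq0\) is independent of \(\mathbf{U}\). When \(M=1\), we write \(\G_\alpha\).
\end{definition}
We write \(\mathbf{X}\in\G_\alpha(\mathbf{S})\) if the distribution of \(\mathbf{X}\) belongs to this class. The class is closed under scaling and mixing, and it is unchanged when \(\mathbf{S}\) is rescaled.

In VIF, a block of reference coefficients \(\mathbf{C}=Z\mathbf{U}\) gives rise to the perceived reference and distorted blocks
\begin{equation}
    \label{eq:vif_model}
    \mathbf{E}=\mathbf{C}+\mathbf{N},\qquad \mathbf{F}=g\mathbf{C}+\mathbf{V}+\mathbf{N}',
\end{equation}
where \(g\) is a deterministic gain, \(\mathbf{V}\) is distortion noise, and \(\mathbf{N},\mathbf{N}'\) are white Gaussian neural noises. The RVs \(\mathbf{C},\mathbf{V},\mathbf{N},\mathbf{N}'\) are independent. The index compares \(I(\mathbf{C};\mathbf{F}|Z=z)\) with \(I(\mathbf{C};\mathbf{E}|Z=z)\), each summed over blocks and subbands. Several stages of gain and independent additive noise also yield \eqref{eq:vif_model}, with \(\mathbf{V}=\sum_k\mathbf{V}_k\) a sum of independent terms.

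\section{Complete Monotonicity of the GGSM}
\label{sec:cm}
\begin{definition}
A finite function \(\phi\) on \((0,\infty)\) is completely monotone (CM) if \(\phi(s)=\int_{[0,\infty)}e^{-\lambda s}\nu(d\lambda)\) for a positive measure \(\nu\). A Bernstein function is a non-negative function having a CM derivative.
\end{definition}
We use the following standard facts \cite[Chs.~1, 3]{ref:bernstein}. Products of CM functions are CM, as are finite-valued mixtures and pointwise limits. If \(\phi\) is CM, so are \(e^\phi\) and the composition of \(\phi\) with a positive Bernstein function. The first lemma collects known properties of the GGSM; see \cite{ref:west} \cite{ref:gomez} \cite{ref:salazar} for versions of it.

\begin{lemma}
\label{lem:basic}
(a) A pdf belongs to \(\G_\alpha(\mathbf{I})\) iff it equals \(\phi(\norm{\mathbf{x}}^p)\) almost everywhere (a.e.) for a CM function \(\phi\).

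(b) If \(\alpha\leq\alpha'\), then \(\G_\alpha(\mathbf{S})\subseteq\G_{\alpha'}(\mathbf{S})\).

(c) Given \(\alpha\) and \(\mathbf{S}\), the distribution of \(Z\mathbf{U}\) determines that of \(Z\).
\end{lemma}
\begin{proof}
For (a), substitute \(\lambda=1/(2Z^p)\), noting that an integrable \(\phi(\norm{\mathbf{x}}^p)\) has \(\nu(\{0\})=0\). For the rest, we may take \(\mathbf{S}=\mathbf{I}\). Since \(\exp(-s^{\alpha/\alpha'}/2)\) is CM, (a) gives \(\mathbf{U}\in\G_{\alpha'}(\mathbf{I})\), which proves (b). Finally, \(\norm{\mathbf{U}}^p/2\) is a Gamma RV, so the characteristic function of \(\log\norm{\mathbf{U}}\) has no zeros. Dividing by it recovers the distribution of \(\log Z\) on \(\{Z>0\}\), while \(P(Z=0)=P(Z\mathbf{U}=0)\).
\end{proof}

The second lemma will allow us to move between dimensions.
\begin{lemma}
\label{lem:slice}
If \(p\geq2\) and \(r\geq0\), then the function \(s\mapsto\exp\left(-\frac12(s^{2/p}+r^2)^{p/2}\right)\) is CM.
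\end{lemma}
\begin{proof}
The derivative of \((s^{2/p}+r^2)^{p/2}\) is
\[\exp\left(\left(\tfrac p2-1\right)\log\left(1+r^2s^{-2/p}\right)\right).\]
This is CM, because \(\log(1+r^2/y)=\int_0^{r^2}(y+\tau)^{-1}d\tau\) is CM in \(y\) and \(s^{2/p}\) is a Bernstein function. Hence, \((s^{2/p}+r^2)^{p/2}\) is a Bernstein function, and the result follows.
\end{proof}

\section{Sums of Scalar GGSMs}
\label{sec:scalar}
In this section, \(p>2\). Negative powers of \((\cdot)_+\) are taken to be zero wherever the argument is not positive.

\subsection{Reduction to the \(\ell_p\) Disc}
Let \((A,B)\) have the pdf
\begin{equation}
    \label{eq:disc}
    c_p\left(1-|u|^p-|w|^p\right)_+^{-1/p},\qquad c_p=\frac{p\sin(\pi/p)}{4\pi}.
\end{equation}
Part (a) of the next lemma is a Gamma representation of the kind used in \cite{ref:bgmn}. The exponent \(-1/p\) is chosen so that \(A\) is uniform.

\begin{lemma}
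\label{lem:disc}
(a) If \(T\sim\mathrm{Gamma}(1+1/p)\) is independent of \((A,B)\), then \((2T)^{1/p}A\) and \((2T)^{1/p}B\) are independent and identically distributed (iid) \(\MG(0,\alpha,1)\) RVs.

(b) There are independent RVs \(A\), \(\rho\), and \(\Theta\), where \(A\) is uniform on \([-1,1]\), \(0<\rho\leq1\), and \(\Theta\) is uniform on \([0,\pi]\), such that
\[(A,B)\eqd\left(A,\ (1-|A|^p)^{1/p}\rho\cos\Theta\right).\]
\end{lemma}
\begin{proof}
Writing \(s=|x|^p+|y|^p\), the pdf of \(T^{1/p}(A,B)\) at \((x,y)\) is proportional to
\[\int_s^\infty e^{-\tau}(\tau-s)^{-1/p}d\tau=\Gamma(1-1/p)\,e^{-s},\]
which proves (a).

Substituting \(w=(1-|u|^p)^{1/p}\omega\) turns \eqref{eq:disc} into \(c_p(1-|\omega|^p)^{-1/p}\) on \((-1,1)^2\). So, \(A\) is uniform and independent of \(\Omega=B(1-|A|^p)^{-1/p}\). It remains to show that \(\Omega\eqd\rho\cos\Theta\).

Let \(k(\delta)=(1-(1-\delta)^{p/2})^{-1/p}\) for \(0<\delta\leq1\). Then,
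\[\left(\sqrt\delta\,k(\delta)\right)^p=\delta^{p/2-1}\cdot\frac{\delta}{1-(1-\delta)^{p/2}}.\]
Both factors are non-decreasing, the second because its denominator is concave and vanishes at zero. Therefore,
\[\Lambda(\delta)=\frac1\pi\int_0^\delta\frac{k(\tau)\,d\tau}{\sqrt{\delta-\tau}}=\frac1\pi\int_0^1\frac{\sqrt{\delta\sigma}\,k(\delta\sigma)}{\sqrt{\sigma(1-\sigma)}}\,d\sigma\]
is continuous, non-decreasing, and at most one. It is thus the distribution function of a positive measure \(\nu\) on \([0,1)\). By Fubini's theorem, for \(0<y<1\),
\[\int_0^yk(\tau)\,d\tau=\int_0^y\frac{\Lambda(\delta)\,d\delta}{\sqrt{y-\delta}}=\int_0^y\!\!\int(\delta-\epsilon)_+^{-1/2}\nu(d\epsilon)\,d\delta.\]
Differentiating in \(y\) and setting \(y=1-\omega^2\) gives
\[(1-|\omega|^p)^{-1/p}=\int(1-\epsilon-\omega^2)_+^{-1/2}\nu(d\epsilon)\quad\text{a.e.}\]
The integrand is \(\pi\) times the pdf of \(\sqrt{1-\epsilon}\cos\Theta\), which proves (b).
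\end{proof}

For \(0<b\leq1\), the pdf of \(A+bB\) is the chord integral
\begin{equation}
    \label{eq:K}
    K_b(x)=c_p\int\left(1-|x-bw|^p-|w|^p\right)_+^{-1/p}dw.
\end{equation}
It is even, and by H\"older's inequality, it is positive exactly when
\[|x|<x_b=\left(1+b^{p/(p-1)}\right)^{(p-1)/p}.\]
We will show that \(K_b\) is non-increasing on \((0,\infty)\). Since the integrand in \eqref{eq:K} is infinite at both ends of the chord, we first need a formula for the derivative of such an integral.

\begin{lemma}
\label{lem:diff}
Let \(0<\gamma<1\), and let \(Q(x,v)\) be \(C^2\) near \(\{x_0\}\times[v_-,v_+]\). Suppose that \(Q(x_0,\cdot)\) is positive on \((v_-,v_+)\) and has simple zeros at \(v_\pm\). Continue these zeros as functions \(v_\pm(x)\), and let
\[J(x)=\int_{v_-(x)}^{v_+(x)}Q(x,v)^{-\gamma}dv.\]
Let \(\eta\) be the affine function of \(v\) that equals \(v_\pm'(x_0)=-Q_x/Q_v\) at \(v_\pm\). Then, at \(x=x_0\),
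\begin{equation}
    \label{eq:psi}
    J'=\int_{v_-}^{v_+}\frac{\psi\,dv}{Q^{\gamma+1}},\qquad\psi=\eta'Q-\gamma(Q_x+\eta Q_v),
\end{equation}
and \(\psi(v_\pm)=0\).
\end{lemma}
\begin{proof}
By the implicit function theorem, \(v_\pm(x)\) are \(C^2\). Let \(L=v_+-v_-\) and \(q(x,\sigma)=Q(x,v_-(x)+\sigma L(x))\), so that \(J=L\int_0^1q^{-\gamma}d\sigma\). Since the zeros are simple, \(q\geq c\,\sigma(1-\sigma)\) for some \(c>0\) and all \(x\) near \(x_0\). Since \(q_x\) is \(C^1\) and vanishes at \(\sigma=0,1\), we also have \(|q_x|\leq c'\sigma(1-\sigma)\). So, \(q^{-\gamma-1}q_x\) is dominated by a multiple of \((\sigma(1-\sigma))^{-\gamma}\), and we may differentiate under the integral. The result follows from \(L'/L=\eta'\) and \(q_x=Q_x+\eta Q_v\).
\end{proof}

\subsection{Monotonicity of the Chord Integral}
\begin{lemma}
\label{lem:mono}
For \(0<b\leq1\), \(K_b\) is non-increasing on \((0,\infty)\).
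\end{lemma}
\begin{proof}
Fix \(0<x<x_b\), and write \(u=x-bw\). The function \(Q=1-|u|^p-|w|^p\) is \(C^2\), strictly concave in \(w\), and positive for some \(w\). So, Lemma \ref{lem:diff} applies with \(v=w\) and \(\gamma=1/p\). In particular, \(K_b\) is continuous on \((0,x_b)\), and it suffices to treat the intervals \((1,x_b)\), \((0,b)\), and \((b,1)\) separately.

The disc \(|u|^p+|w|^p\leq1\) is symmetric and strictly convex, so its chord length \(L(x)\) is even and strictly concave. Hence,
\begin{equation}
    \label{eq:eta_neg}
    \eta'=L'(x)/L(x)<0.
\end{equation}
Let \(\tilde u=|u|^{p-2}u\) and \(\tilde w=|w|^{p-2}w\). Then \(Q=1-u\tilde u-w\tilde w\), \(Q_x=-p\tilde u\), and \(Q_w=p(b\tilde u-\tilde w)\). Substituting in \eqref{eq:psi},
\[\psi=\eta'+(1-\eta'u-b\eta)\,\tilde u+(\eta-\eta'w)\,\tilde w.\]
Since \(\eta\) is affine and \(u+bw=x\), both coefficients are constant along the chord. That is,
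\begin{equation}
    \label{eq:psi_affine}
    \psi=\eta'+c_1\tilde u+c_2\tilde w,
\end{equation}
where \(c_1=1-\eta'x-b\eta(0)\) and \(c_2=\eta(0)\). In the first two cases below, we show that \(\psi\leq0\) on the chord, which gives \(K_b'(x)\leq0\).

\emph{Case 1: \(1<x<x_b\).} Since \(u\leq1\) and \(bw\leq1\), both \(u\) and \(w\) are positive on the chord. Label its ends \((u_1,w_1)\) and \((u_2,w_2)\), where \(u_1<u_2\) and \(w_1>w_2\). As \(\psi\) vanishes at both,
\[c_1\left(u_2^{p-1}-u_1^{p-1}\right)=c_2\left(w_1^{p-1}-w_2^{p-1}\right).\]
So, \(c_1\) and \(c_2\) have the same sign. They are positive, because \(c_1u_1^{p-1}+c_2w_1^{p-1}=-\eta'>0\). By \eqref{eq:psi_affine}, \(\psi\) is then convex along the chord. Since it vanishes at the ends, \(\psi\leq0\).

\emph{Case 2: \(0<x<b\).} Now \((0,x/b)\) and \((x,0)\) are interior points of the chord. So, its ends are \((-u_1,w_1)\) and \((u_2,-w_2)\), where all \(u_i,w_i>0\) and
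\begin{equation}
    \label{eq:ends}
    b=\frac{u_1+u_2}{w_1+w_2},\qquad 2x=(u_2-u_1)+b(w_1-w_2).
\end{equation}
Since \(u_i^p+w_i^p=1\), the differences \(u_2-u_1\) and \(w_1-w_2\) have the same sign. By \eqref{eq:ends}, \(u_1<u_2\) and \(w_2<w_1\).

Let \(t_u=u_1^{p-1}+u_2^{p-1}\) and \(t_w=w_1^{p-1}+w_2^{p-1}\). Equating the values of \(\psi\) at the two ends gives \((c_1,c_2)=\kappa(t_w,t_u)\) for some \(\kappa\). Setting either value to zero gives
\[-\eta'=\kappa\left((w_1u_2)^{p-1}-(w_2u_1)^{p-1}\right).\]
So, \(\kappa>0\) by \eqref{eq:eta_neg}. Along the chord,
\[\frac{d\psi}{dw}=(p-1)\,c_2\left(|w|^{p-2}-m|u|^{p-2}\right),\]
where \(c_2>0\) and, by \eqref{eq:ends},
\[m=\frac{bc_1}{c_2}=\frac{t_w/(w_1+w_2)}{t_u/(u_1+u_2)}.\]
The numerator is a weighted average of \(w_1^{p-2}\) and \(w_2^{p-2}\), and the denominator is a weighted average of \(u_1^{p-2}\) and \(u_2^{p-2}\). Hence,
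\begin{equation}
    \label{eq:m}
    (w_2/u_2)^{p-2}\leq m\leq(w_1/u_1)^{p-2}.
\end{equation}
The ratio \(|w|/|u|\) decreases from \(w_2/u_2\) to \(0\) on \([-w_2,0]\), increases to \(\infty\) on \([0,x/b]\), and decreases to \(w_1/u_1\) on \([x/b,w_1]\). By \eqref{eq:m}, \(d\psi/dw\) is non-positive up to a point of the middle interval, and non-negative afterwards. Since \(\psi\) vanishes at both ends, \(\psi\leq0\).

\emph{Case 3: \(b<x<1\).} Here, we apply Lemma \ref{lem:diff} to a different integral. Let \(G(u)=(1-|u|^p)^{2/p}\). Use Lemma \ref{lem:disc}(b), and condition on \(\beta=b\rho\in(0,b]\). The conditional pdf of \(A+bB\) is
\[J_\beta(x)=\frac1{2\pi}\int_{-1}^1Q_+^{-1/2}du,\qquad Q=\beta^2G(u)-(x-u)^2,\]
where \(u\) is now the variable of integration. Since \(0<2/p<1\), the binomial series gives \(G(u)=1-\sum_{j\geq1}d_ju^{pj}\) on \((0,1)\), with all \(d_j>0\). Every exponent \(pj\) exceeds two, so
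\begin{equation}
    \label{eq:G}
    G''<0\quad\text{and}\quad G'''<0\quad\text{on }(0,1).
\end{equation}
As \(\beta<x<1\), \(Q\) is negative for \(u\leq0\) and at \(u=1\), and positive at \(u=x\). By concavity, it is positive exactly between two simple zeros, which satisfy \(0<u_-<x<u_+<1\).

Apply Lemma \ref{lem:diff} with \(v=u\) and \(\gamma=1/2\). At both zeros, \(Q_x=2(u-x)\) and \(Q_u\) have opposite signs. So, the new function \(\eta\) is positive at \(u_\pm\), and hence between them. Since \(\eta\) and \(Q_x\) are affine in \(u\), differentiating \(\psi\) twice and using \eqref{eq:G} gives
\[\psi''=\eta'Q_{uu}-\tfrac12\left(2\eta'Q_{uu}+\eta Q_{uuu}\right)=-\tfrac12\beta^2\eta\,G'''>0.\]
Thus, \(\psi\) is convex and vanishes at \(u_\pm\), so \(J_\beta'(x)\leq0\). It follows that \(\E[J_{b\rho}]\) is non-increasing on \((b,1)\). The continuous function \(K_b\) equals it a.e., so \(K_b\) is non-increasing there as well.
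\end{proof}

\subsection{The Closure Theorem}
\begin{theorem}
\label{th:scalar}
Let \(\alpha>1\) and \(0<b\leq1\), and let \(U,U'\) be iid \(\MG(0,\alpha,1)\) RVs. Then,
\begin{equation}
    U+bU'\eqd R_bU,
\end{equation}
where \(R_b\in(0,x_b]\) is independent of \(U\) and has the distribution
\begin{equation}
    \label{eq:R}
    P(R_b\in dx)=-2x\,dK_b(x),\qquad x>0.
\end{equation}
Consequently, \(\G_\alpha\) is closed under independent sums for every \(\alpha\geq1\).
\end{theorem}
\begin{proof}
We use Khinchin's representation of a unimodal pdf \cite{ref:unimodal}. By Lemma \ref{lem:mono}, \eqref{eq:R} defines a positive measure, and its mass is \(2\int_0^\infty K_b=1\). Take \(R_b\) independent of \((A,T)\). Since \(A\) is uniform, the pdf of \(R_bA\) is
\[\E\left[\frac{\mathbf{1}\{R_b>|x|\}}{2R_b}\right]=K_b(x)\quad\text{a.e.}\]
So, \(A+bB\eqd R_bA\). Multiplying both sides by \((2T)^{1/p}\) and using Lemma \ref{lem:disc}(a) proves the first claim.

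For a sum \(ZU+Z'U'\), condition on the multipliers. If \(Z\geq Z'>0\), the sum is distributed as \(ZR_{Z'/Z}U\). The case \(Z'\geq Z>0\) is symmetric, and zero multipliers are trivial. Mixing over \((Z,Z')\) proves closure when \(\alpha>1\). When \(\alpha=1\), the new multiplier is \(\sqrt{Z^2+Z'^2}\).
\end{proof}

\section{Sums of Multivariate GGSMs}
\label{sec:multi}
\subsection{Closure}
We now extend Theorem \ref{th:scalar} to vectors, allowing the summands to have different shapes and scatter matrices.

\begin{theorem}
\label{th:multi}
Let \(\mathbf{X}_j\in\G_{\alpha_j}(\mathbf{S}_j)\), \(j=1\dots n\), be independent, and let \(\alpha=\max(1,\alpha_1,\dots,\alpha_n)\).

(a) If all \(\mathbf{S}_j\) are \(M\times M\) and diagonal, then the conditional distribution of any component of \(\sum_j\mathbf{X}_j\), given any subset of the other components, is almost surely in \(\G_\alpha\).

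(b) If \(\mathbf{L}_j\) are matrices such that every \(\mathbf{L}_j\mathbf{S}_j\mathbf{L}_j^T\) is a multiple of one positive definite matrix \(\mathbf{S}\), then
\[\textstyle\sum_j\mathbf{L}_j\mathbf{X}_j\in\G_\alpha(\mathbf{S}).\]

(c) For arbitrary \(\mathbf{S}_j\) and arbitrary vectors \(\mathbf{l}_j\), \(\sum_j\mathbf{l}_j^T\mathbf{X}_j\in\G_\alpha\).
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic}(b), we may assume that all \(\alpha_j=\alpha\). Each conclusion is preserved under mixing. So, after conditioning on the multipliers and discarding zero terms, we may assume that each \(\mathbf{X}_j\) is an MGGD.

(a) Fix a component \(i\), and condition on all other components of all the \(\mathbf{X}_j\). The \(i\)th components remain independent, and by Lemmas \ref{lem:basic}(a) and \ref{lem:slice}, each has a conditional distribution in \(\G_\alpha\). By Theorem \ref{th:scalar}, so does their sum. Conditioning on less information only mixes these distributions.

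(b) Take \(\mathbf{S}=\mathbf{I}\), of size \(M\). By rotational invariance, each non-zero \(\mathbf{L}_j\mathbf{X}_j\) is distributed as a multiple of the first \(M\) components of an \(\MG(0,\alpha,\mathbf{I})\) RV. The pdf of those components is proportional to
\[\int\exp\left(-\tfrac12\left(\norm{\mathbf{x}}^2+\norm{\mathbf{y}}^2\right)^{p/2}\right)d\mathbf{y},\]
which is CM in \(\norm{\mathbf{x}}^p\) by Lemma \ref{lem:slice}. So, \(\mathbf{L}_j\mathbf{X}_j\in\G_\alpha(\mathbf{I})\).

Conditioning on the multipliers once more, it remains to treat a sum of MGGDs whose scatter matrices are multiples of \(\mathbf{I}\). When \(M=1\), this is Theorem \ref{th:scalar}. Otherwise, the sum has a positive, continuous, radial pdf \(f(\norm{\mathbf{x}})\). By (a), the function
\[s\mapsto f\left(\sqrt{s^{2/p}+r^2}\right)\]
is CM for a.e. \(r>0\). Letting \(r\to0\) along such values shows that \(f(s^{1/p})\) is CM, and Lemma \ref{lem:basic}(a) completes the proof.

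(c) This is the case \(M=1\) of (b), in which the hypothesis always holds.
\end{proof}

Note that any two scatter matrices can be diagonalized by one change of basis. So, in a suitable basis, (a) applies to every sum of two independent GGSMs.

\subsection{Necessity of the Hypotheses}
\begin{theorem}
\label{th:sharp}
Let \(\mathbf{U},\mathbf{U}'\) be iid \(\MG(0,\alpha,\mathbf{S})\) RVs.

(a) If \(\alpha<1\), then \(\mathbf{U}+\mathbf{U}'\notin\G_\alpha(\mathbf{S})\). Hence, \(\G_\alpha(\mathbf{S})\) is closed under independent sums iff \(\alpha\geq1\). Further, the sum of any RV and independent non-degenerate Gaussian noise is never a GGSM of shape less than one.

(b) If \(\alpha'<\alpha\), then \(\mathbf{U}+\mathbf{U}'\notin\G_{\alpha'}(\mathbf{S})\).

(c) If two independent MGGDs have scatter matrices that are not proportional, their sum is not a GGSM of any shape, unless both are Gaussian.
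\end{theorem}
\begin{proof}
For (a) and (b), take \(\mathbf{S}=\mathbf{I}\).

(a) Let \(f(\mathbf{x})=\phi(\norm{\mathbf{x}}^p)\) be a continuous pdf in \(\G_\alpha(\mathbf{I})\). Since \(\phi\) is convex and strictly decreasing,
\begin{equation}
    \label{eq:cusp}
    f(0)-f(\mathbf{x})\geq c\norm{\mathbf{x}}^p\quad\text{for }\norm{\mathbf{x}}\leq1,
\end{equation}
where \(c=\phi(0)-\phi(1)>0\). When \(p<2\), this is impossible for a smooth even pdf, which proves the claim about Gaussian noise.

The pdf \(f_0\) of \(\mathbf{U}\) is H\"older continuous of order \(\min(p,1)\), and it has an integrable gradient. So, \(f=f_0*f_0\) satisfies
\begin{align*}
f(0)-f(\mathbf{x})&=\tfrac12\int\left(f_0(\mathbf{y}+\mathbf{x})-f_0(\mathbf{y})\right)^2d\mathbf{y}\\
&=O\left(\norm{\mathbf{x}}^{1+\min(p,1)}\right),
\end{align*}
where we bounded one factor in \(L^\infty\) and the other in \(L^1\). This also contradicts \eqref{eq:cusp} when \(p<2\).

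(b) For small \(\epsilon>0\), \(\E\exp(\epsilon\norm{\mathbf{X}}^p)\) is finite when \(\mathbf{X}=\mathbf{U}+\mathbf{U}'\), but infinite for every non-zero \(\mathbf{X}\in\G_{\alpha'}(\mathbf{I})\).

(c) All non-zero linear functionals of an elliptical RV share one excess kurtosis. Let \(\kappa_1,\kappa_2\) be these values for the two MGGDs, and let \(q_1,q_2\) be their variances in a given direction. If the sum is elliptical, with excess kurtosis \(\kappa\), then additivity of fourth cumulants gives
\[\kappa_1q_1^2+\kappa_2q_2^2=\kappa(q_1+q_2)^2.\]
As the direction varies, \(q_1/q_2\) fills an interval. Comparing coefficients yields \(\kappa=\kappa_1=\kappa_2=0\). By Lemma \ref{lem:basic}(b), given a Gaussian and a non-Gaussian MGGD, one is a scale mixture of the other with a non-constant multiplier. Such mixing strictly increases kurtosis. So, both summands are Gaussian.
\end{proof}

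\section{Applying the Closure Theorem}
\label{sec:apps}
\subsection{Multi-Stage Distortions}
Applying Theorem \ref{th:multi} to \eqref{eq:vif_model} gives the following result.
\begin{corollary}
\label{cor:vif}
In \eqref{eq:vif_model}, let \(\mathbf{C}\in\G_{\alpha_0}(\mathbf{S})\), and let \(\mathbf{V}\) be a sum of independent noises \(\mathbf{V}_k\in\G_{\alpha_k}(\mathbf{I})\), \(k=1\dots n\). Let \(\alpha=\max(1,\alpha_0,\dots,\alpha_n)\). The following hold for each of \(\mathbf{E}\) and \(\mathbf{F}\), with or without conditioning on \(Z=z\).

(a) Every linear functional of the block is in \(\G_\alpha\).

(b) In an orthonormal eigenbasis of \(\mathbf{S}\), each component, given any of the others, is in \(\G_\alpha\).

(c) If \(\mathbf{S}\) is a multiple of \(\mathbf{I}\), the block is in \(\G_\alpha(\mathbf{I})\).
\end{corollary}
So, a coefficient that has already been distorted is a valid GGSM reference for the next stage. In the scalar case, the exact distribution of its multiplier is obtained by writing each term as a mixture of shape \(\alpha\), using the factors in \cite{ref:salazar}, and applying Theorem \ref{th:scalar} once per stage. By Theorem \ref{th:sharp}(a), neural noise rules out shapes below one. The range \(\alpha\geq1\) therefore contains every shape that a perceived block can have.

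\subsection{Moments and Marginals of \(\ell_p\) Balls}
For \(M=1\), the next inequality was proved for \(1\leq r\leq2\) in \cite[Thm.~1]{ref:ent}, where the range \(-1<r<1\) was left open. Its deduction from weak stability is the argument used there for uniform RVs \cite[Prop.~14]{ref:ent}.

\begin{corollary}
\label{cor:moments}
Let \(p=2\alpha\geq2\), and let \(\mathbf{a}\in\mathbb{R}^n\) be a unit vector.

(a) If \(\mathbf{U}_j\) are iid \(\MG(0,\alpha,\mathbf{I})\) RVs in \(\mathbb{R}^M\), then for all non-zero \(r\in(-M,2]\),
\[\left(\E\norm{\textstyle\sum_ja_j\mathbf{U}_j}^r\right)^{1/r}\leq\left(\E\norm{\mathbf{U}_1}^r\right)^{1/r}.\]
The inequality is reversed for \(r\geq2\), and coordinate vectors \(\mathbf{a}\) attain equality.

(b) If \(\boldsymbol{\xi}\) is uniform on the unit ball of \(\ell_p^n\), then \(\mathbf{a}^T\boldsymbol{\xi}\eqd R\,\xi_1\), where \(R>0\) is independent of \(\xi_1\) and \(\E R^2=1\).
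\end{corollary}
\begin{proof}
By Theorem \ref{th:multi}(b), \(\sum_ja_j\mathbf{U}_j\eqd R\mathbf{U}_1\). Here \(R>0\), since the sum has a pdf, and \(\E R^2=1\), by comparing variances. Then (a) follows because \((\E R^r)^{1/r}\) is non-decreasing in \(r\).

For (b), take \(M=1\), and let \(T\sim\mathrm{Gamma}(1+n/p)\) be independent of the other RVs. As in Lemma \ref{lem:disc}(a), the components of \((2T)^{1/p}\boldsymbol{\xi}\) are iid \(\MG(0,\alpha,1)\). So, \(T^{1/p}\mathbf{a}^T\boldsymbol{\xi}\eqd T^{1/p}R\,\xi_1\). Both sides are symmetric, and \(T^{1/p}\) may be cancelled as in Lemma \ref{lem:basic}(c).
\end{proof}

\subsection{Fitting the Model}
We turn to the second obstacle noted in \cite{ref:source}. By Lemma \ref{lem:basic}(b), a GGSM of one shape is also a GGSM of every larger shape. So, when the multiplier is unrestricted, the shape must be fixed by a convention. For a GGSM \(\mathbf{X}\) having \(P(\mathbf{X}=0)=0\), normalize \(\det\mathbf{S}=1\) and let
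\[\alpha_*=\inf\{\alpha\geq1:\mathbf{X}\in\G_\alpha(\mathbf{S})\}.\]
For the sums in Theorem \ref{th:multi}(b), \(\alpha_*\) never exceeds its largest value among the summands. In particular, adding independent GSM noise cannot increase \(\alpha_*\) for a scalar coefficient.

We estimate \(\alpha_*\) by a minimum-distance rule, of the type used in \cite{ref:donoho} \cite{ref:schwarz}. Given iid copies \(\mathbf{X}_1,\dots,\mathbf{X}_N\) of \(\mathbf{X}\), let \(\hat{\mathbf{S}}\) be Tyler's estimator, normalized to have determinant one. It depends only on the directions of the samples, and \(\hat{\mathbf{S}}-\mathbf{S}=O_P(N^{-1/2})\) \cite{ref:tyler}. When \(M=1\), set \(\hat{\mathbf{S}}=1\).

Let \(\hat\Phi\) be the empirical distribution function of the values \(\frac12\log(\mathbf{X}_i^T\hat{\mathbf{S}}^{-1}\mathbf{X}_i)\). Let \(\Phi_{\alpha,H}\) be the distribution function of \(\log(Z\norm{\mathbf{U}})\), where \(Z>0\) has distribution \(H\) and \(\mathbf{U}\sim\MG(0,\alpha,\mathbf{I})\). Take \(\hat\alpha\) to be the smallest \(\alpha\in\{1,1+\frac1N,1+\frac2N,\dots\}\) for which some \(H\) satisfies
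\begin{equation}
    \label{eq:fit}
    \lVert\Phi_{\alpha,H}-\hat\Phi\rVert_\infty\leq N^{-1/3},
\end{equation}
and let \(\hat H\) be such an \(H\). If there is no solution, choose both arbitrarily. For each \(\alpha\), \eqref{eq:fit} amounts to \(2N\) linear constraints on \(H\).

\begin{theorem}
\label{th:fit}
The infimum \(\alpha_*\) is attained, with a unique multiplier distribution \(H_*\). Further, \(\hat\alpha\to\alpha_*\) and \(\hat H\to H_*\) weakly, both in probability as \(N\to\infty\).
\end{theorem}
\begin{proof}
Let \(\Phi\) be the distribution function of \(\frac12\log(\mathbf{X}^T\mathbf{S}^{-1}\mathbf{X})\). Suppose that \(\alpha_k\to\alpha\geq1\) and \(\Phi_{\alpha_k,H_k}\to\Phi\) uniformly. Since the corresponding RVs \(\log\norm{\mathbf{U}}\) converge in distribution, the RVs \(\log Z\) are tight. Every subsequential limit \(H\) satisfies \(\Phi=\Phi_{\alpha,H}\). As \(\mathbf{X}\) is elliptical, this gives \(\mathbf{X}\in\G_\alpha(\mathbf{S})\), and \(H_k\to H\) by Lemma \ref{lem:basic}(c). Taking \(\alpha_k\downarrow\alpha_*\) proves the first claim.

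Replacing \(\mathbf{S}\) by \(\hat{\mathbf{S}}\) moves all the log radii by \(O_P(N^{-1/2})\), uniformly. Also, \(\Phi\) is Lipschitz, because \(\log\norm{\mathbf{U}}\) has a bounded pdf. Together with the Dvoretzky--Kiefer--Wolfowitz inequality, this gives \(\lVert\hat\Phi-\Phi\rVert_\infty=O_P(N^{-1/2})\). So, with probability tending to one, every \(\alpha\geq\alpha_*\) is feasible in \eqref{eq:fit}, and
\[\hat\alpha\leq\alpha_*+\tfrac1N,\qquad\lVert\Phi_{\hat\alpha,\hat H}-\Phi\rVert_\infty\leq2N^{-1/3}.\]
By the first paragraph and the minimality of \(\alpha_*\), every sequence satisfying these two bounds converges to \((\alpha_*,H_*)\).
\end{proof}

\section{Conclusion and Discussion}
We have shown that the GGSMs of shape \(\alpha\) and a fixed scatter matrix are closed under independent sums exactly when \(\alpha\geq1\). In that range, they are also closed under marginalization. The effect of an additive distortion on a coefficient is then described exactly by a change in its multiplier. The MGGDs with \(\alpha\geq1\) thus form a family of weakly stable distributions that joins the Gaussian to the uniform distribution on an ellipsoid.

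When the signal is correlated and the noise is white, Theorem \ref{th:sharp}(c) shows that the whole block need not be a GGSM. In that case, our results describe its linear functionals and its conditional distributions along principal axes, and they do not give a closed form for VIF. We leave open whether, for every \(\alpha>1\), the pdf of such a block is CM in \(\norm{\mathbf{x}}^{2\alpha}\) along every ray. Finally, Theorem \ref{th:fit} assumes independent blocks and gives no rate of convergence, and we have not tested it on images.

\end{document}
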